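# On the Internal Regret of Sampled Fictitious Play

Claude

*Autonomous unpublished manuscript*

## Abstract

Sampled fictitious play best responds to a random sample of past rounds. Li and Tewari (2018) proved that it has vanishing external regret, and asked for a simple sampling procedure with small internal regret. In this paper, we give such a procedure and show that its dependence on the history of play is necessary. It repeatedly reweights the rounds in which a candidate action was played and replaces the candidate by a best response. It has no parameters and never computes a mixed strategy or a fixed point. Against adaptive opponents, its expected swap regret with $N$ actions is $O(N^{5/2}\sqrt T)$, which is optimal in $T$. It needs $O(N\log^2T)$ best responses per round on average. In contrast, every sampling scheme chosen independently of the play has internal regret $\Omega(T/\log^2T)$ with three actions. Up to a $\log\log T$ factor, this bound holds for arbitrary responses to the sampled average, and therefore covers recent multi-scale swap regret algorithms. With polylogarithmically many actions, the optimal swap regret of such sampling schemes is $T/\log T$ up to $\log\log T$ factors.

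## 1 Introduction

Fictitious play chooses a best response to the past moves of the opponents. It uses only an optimization routine for the stage game, but its regret can be linear. Sampled fictitious play applies the same routine to a random subset $S_t$ of the earlier rounds:

$$
a_t\in\arg\max_{a}\sum_{s\in S_t}g_s(a),\tag{1}
$$

where $g_s(a)$ is the payoff of action $a$ in round $s$. Li and Tewari (2018) showed that keeping each round with probability $1/2$ gives vanishing external regret.

Convergence to correlated equilibria requires vanishing *internal* regret: the player should not gain by replacing all past uses of one action with another. Standard conversions from external to internal regret need the full mixed strategy of the base learner, whereas (1) provides a single draw. Li and Tewari observed that estimating these strategies by repeated sampling is cumbersome. They left open the design of a simpler sampling procedure with small internal regret.

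There are two natural approaches. One is to let the sample depend on the player's own past actions. The other is to keep the sampling *oblivious*, meaning independent of the play, and design its distribution more carefully. Recent work makes the second approach plausible, since averaging over windows of many lengths already gives vanishing swap regret (Dagan et al., 2024; Peng and Rubinstein, 2024; Peng, 2025). Those guarantees need exponentially many rounds in $1/\varepsilon$ to reach average regret $\varepsilon$. They do not say whether a better oblivious scheme could be fast in small games.

We show that the first approach attains the optimal dependence on $T$ and that the second cannot attain any polynomial rate. Our contributions are as follows.

- We give a conditional sampling procedure with expected swap regret $O(N^{5/2}\sqrt T)$. A two-dimensional perturbation suffices for any number of actions, so only $O(N\log^2T)$ best responses per round have to be computed.
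- We prove that every oblivious scheme needs $\exp(\Omega(\varepsilon^{-1/2}))$ rounds to reach average internal regret $\varepsilon$ with three actions. Nearly the same bound holds for every learner that responds to one obliviously weighted average of the past.
- We show that the optimal number of rounds for oblivious sampling to reach average swap regret $\varepsilon$ is $\exp(\tilde\Theta(1/\varepsilon))$, already with $O(\varepsilon^{-2})$ actions.

## 2 Related Work

**Sampled fictitious play.** Early analyses concern special games (Kaniovski and Young, 1995; Lambert et al., 2005; Gilliland and Jung, 2006). Li and Tewari (2018) prove external regret $O(N^2\sqrt{T\log\log T})$ in general. Like them, we use the perturbed-leader argument (Kalai and Vempala, 2005) and charge changes of leader to pairs of actions. We replace their Littlewood–Offord estimates by the radial drift of a planar martingale.

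**Internal regret through fixed points.** The conversions of Stoltz and Lugosi (2005) and Blum and Mansour (2007) play the stationary distribution of a Markov chain. The latter achieves swap regret $O(\sqrt{NT\log N})$ by working directly with payoff values. Hart and Mas-Colell (2000) take one step of a chain per round and obtain convergence in self-play. Our outer loop uses two known modifications of the Blum–Mansour conversion. We update only the learner of the played action (Ito, 2020), and we replace the fixed point by a random iterate (Zhang et al., 2024).

**Multi-scale methods and lower bounds.** Dagan et al. (2024) and Peng and Rubinstein (2024) mix learners that restart on different time scales. Peng (2025) and Fishelson et al. (2025) use this structure for calibration. We also recall a calibration method based on harmonic weights and the Hilbert transform (Fishelson and Mohri, 2026, cited from memory). Lemma A.1 uses the same classical kernel.

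The exponential lower bounds of Dagan et al. and Peng and Rubinstein apply to all learners, and necessarily use exponentially many actions. With few actions, linear internal regret is known for particular algorithms such as exponential weights (Stoltz and Lugosi, 2005). We know of no earlier bound that covers arbitrary oblivious mixtures in small games.

## 3 Preliminaries

There are $N\ge2$ actions and $T\ge2$ rounds. In round $t$, the opponent chooses $g_t\in[-1,1]^N$ and the learner simultaneously chooses $a_t$. An adaptive opponent may use everything from earlier rounds, including the learner's random draws. Define

$$
R_T(a,b)=\sum_{t\le T}\mathbf 1\{a_t=a\}\big(g_t(b)-g_t(a)\big).
$$

The internal regret and the swap regret are

$$
\mathrm{IR}_T=\max_{a,b}R_T(a,b),\qquad \mathrm{SR}_T=\sum_a\max_bR_T(a,b),
$$

so $0\le\mathrm{IR}_T\le\mathrm{SR}_T$. For lower bounds we use

$$
\mathrm{ir}_T=\sup_g\max_{a,b}\mathbb E R_T(a,b),\qquad
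\mathrm{sr}_T=\sup_g\sum_a\max_b\mathbb E R_T(a,b),
$$

where $g$ ranges over sequences fixed in advance. These are at most the worst-case values of $\mathbb E\,\mathrm{IR}_T$ and $\mathbb E\,\mathrm{SR}_T$. They also measure the regret of learners that output mixed strategies.

We write $\mathrm{BR}(u)$ for the smallest index maximizing $u(a)$, and $|\cdot|$ for the Euclidean norm. Logarithms are natural unless a base is shown. Our lower bounds concern the following class.

**Assumption 3.1 (Oblivious averaging).** A random seed, independent of the payoffs, determines two objects for each $t$:

- a vector $w^t$, which is either zero or a probability vector on $\{1,\dots,t-1\}$;
- a measurable map $\rho_t$ from $\mathbb R^N$ to distributions on actions.

Given the seed and a fixed payoff sequence, $a_t$ has law $\rho_t(\bar g_t)$, where $\bar g_t=\sum_{s<t}w^t_sg_s$. Both objects may depend on $N$ and $T$.

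The class contains follow the regularized or perturbed leader with any preset learning rates, discounts, windows and restarts. It is closed under oblivious mixtures, so it contains TreeSwap with exponential weights and multi-scale multiplicative weights.

We call such a learner *oblivious sampled fictitious play* if $\rho_t(u)$ is supported on the maximizers of $u$ and is uniform when $w^t=0$. This includes (1) with any preset distribution of subsets or multisets.

We use one published regret bound, only in Corollary 4.6(b) and Proposition 5.4.

**Fact 3.2** (Li and Tewari, 2018; Corollary 4.4.2 in the arXiv version). *On any fixed sequence of $K\ge2$ vectors in $[-1,1]^N$, rule (1) with independent inclusion probabilities $1/2$ and uniform tie-breaking satisfies*

$$
\max_b\sum_{t\le K}g_t(b)-\mathbb E\sum_{t\le K}g_t(a_t)\le r(K):=CN^2\sqrt{K\log_2(4\log_2K)},
$$

*where $C$ is an absolute constant.*

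## 4 Internal Regret Minimization as Repeated Resampling

We describe the procedure, bound its regret, and then count its best responses. All proofs are in Appendix A.

> **Algorithm 1: Conditional Sampled Fictitious Play**
>
> Start with empty files $H_1,\dots,H_N$ and $a_0=1$. For $t=1,2,\dots$:
>
> 1. Set $c\leftarrow a_{t-1}$ and draw $k$ uniformly from $\{1,\dots,\lceil\sqrt t\rceil\}$.
> 2. Repeat $k$ times: draw $\lambda$ uniformly from $[-\frac12,\frac12]^2$ and set
> $$c\leftarrow\mathrm{BR}\Big(\sum_{s\in H_c}\big(1+\langle\lambda,\xi_s\rangle\big)g_s\Big).$$
> 3. Play $a_t=c$.
> 4. Add $t$ to $H_{a_t}$ and draw its tag $\xi_t$ uniformly from $\{-1,1\}^2$.

### 4.1 Conditional Sampling

Each round is filed under the action played, and its tag places it in one of four groups. A revision gives these groups random weights in $[0,2]$ and best responds to the weighted file. The learner accesses payoffs only through $\mathrm{BR}$.

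Let $Q_t(a,\cdot)$ be the law of one revision of $a$ in round $t$. The algorithm never computes this matrix. We define a file term and a balance term:

$$
A_a=\max_b\sum_{t:a_t=a}\big(g_t(b)-\langle Q_t(a,\cdot),g_t\rangle\big),\qquad
F_t=\langle Q_t(a_t,\cdot),g_t\rangle-g_t(a_t).
$$

Then

$$
\mathrm{SR}_T=\sum_aA_a+\sum_{t\le T}F_t.\tag{2}
$$

### 4.2 Regret Analysis

The tags are reused forever and the opponent may see them. It is enough that each tag is drawn after its payoff vector has been chosen.

**Lemma 4.1.** *Let $v_1,\dots,v_T$ be bounded random vectors in $\mathbb R^N$. Suppose that $\xi_t$ is uniform on $\{-1,1\}^2$ and independent of $(v_1,\dots,v_t,\xi_1,\dots,\xi_{t-1})$. Let $x_t$ be the law, over uniform $\lambda\in[-\frac12,\frac12]^2$, of $\mathrm{BR}(\sum_{s<t}(1+\langle\lambda,\xi_s\rangle)v_s)$. Then*

$$
\mathbb E\Big[\max_b\sum_tv_t(b)-\sum_t\langle x_t,v_t\rangle\Big]
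\le12N^2\Big(\mathbb E\sum_t\|v_t\|_\infty^2\Big)^{1/2}.
$$

The random number of revisions controls the balance term, however slowly $Q_t$ mixes.

**Lemma 4.2.** *For every $t$, $\mathbb EF_t\le2/\sqrt t$.*

**Theorem 4.3.** *Against every adaptive opponent and for every $T$, Algorithm 1 satisfies*

$$
\mathbb E\,\mathrm{IR}_T\le\mathbb E\,\mathrm{SR}_T\le(12N^{5/2}+4)\sqrt T.
$$

The dependence on $T$ is optimal, since independent random signs force regret $\Omega(\sqrt T)$ on any learner with two actions.

**Corollary 4.4.** *Almost surely, $\mathrm{SR}_T/T\to0$. If all players of a finite game use Algorithm 1, the empirical distribution of play converges almost surely to the set of correlated equilibria.*

### 4.3 Number of Best Responses

Almost all revisions can be answered from a cache. For a fixed file, the set of $\lambda$ with best response $b$ is an intersection of half-planes. For each file and each answer, we store the convex hull of the points that have produced that answer. A new $\lambda$ inside a stored hull needs no call to $\mathrm{BR}$. A file's cache is cleared when the file changes, and an empty file always returns action 1. Caching does not change the play.

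**Theorem 4.5.** *With this cache, the expected number of calls to $\mathrm{BR}$ in $T$ rounds is $O(NT\log^2T)$.*

Round $t$ still makes up to $\lceil\sqrt t\rceil$ cache lookups. Two variants bring the procedure closer to (1).

**Corollary 4.6.**

*(a) For known $T$, updating the files in batches gives $\mathbb E\,\mathrm{SR}_T=O(N^{7/2}\sqrt T\log T)$ with at most $T$ best responses in expectation.*

*(b) If each revision instead applies the unweighted rule of Fact 3.2 to $H_c$, then $\mathbb E\,\mathrm{SR}_T=O\big(N^{5/2}\sqrt{T\log_2(4\log_2T)}\big)$. This variant uses no tags or cache.*

## 5 Limits of Oblivious Sampling

### 5.1 Three Actions

Every average of past observations lags behind a rotating signal at some frequency. We turn this lag into regret using an action that is optimal only in a narrow wedge.

Let $L=\log(2\pi T)$, choose $\delta\in(0,\pi/2)$ with $\sin\delta=1/(16L)$, and let $J$ be counterclockwise rotation by $\pi/2$. Draw independently:

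- a frequency $\omega\in[1/(2T),\pi]$ with density proportional to $\cot(\omega/2)$;
- a uniform unit vector $e\in\mathbb R^2$;
- a point $z\in\mathbb R^2$, given by the first two coordinates of a uniform point in $\{x\in\mathbb R^3:1\le|x|\le2\}$.

Name the actions $0,+,-$ and define the linear map $G_e$ by

$$
G_e(x)(0)=0,\qquad
G_e(x)(\pm)=\tfrac13\langle-\sin\delta\;e\pm\cos\delta\;Je,\ x\rangle.
$$

The payoff sequence is

$$
g_t=G_e(y_t-z),\qquad y_t=(\cos\omega t,\sin\omega t).\tag{3}
$$

Since $|y_t-z|\le3$, all payoffs lie in $[-1,1]$. Let $\chi(u)=\mathbf 1\{u(+)<0,\ u(-)<0\}$ indicate that $0$ is the unique best response to $u$.

**Lemma 5.1.** *For every $2\le t\le T$ and every probability vector $w$ on $\{1,\dots,t-1\}$, the sequence (3) satisfies*

$$
\mathbb E\Big[\chi\Big(\sum_sw_sg_s\Big)\,g_t(+)\Big]\ge\frac1{500L^2}.
$$

The same replacement $0\to+$ is profitable for every weight vector. Mixing weight vectors therefore cannot cancel the regret.

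**Theorem 5.2.** *Let $N=3$.*

*(a) Every oblivious sampled fictitious play has $\mathrm{ir}_T\ge T/(1000L^2)$.*

*(b) Every learner satisfying Assumption 3.1 has $\mathrm{ir}_T\ge cT/(L^2\log L)$, for an absolute constant $c>0$.*

Part (b) assumes no continuity or monotonicity of the responses. Low regret on constant sequences already forces them to resemble best responses on average.

### 5.2 A Nearly Tight Rate with More Actions

With more actions, the opponent can give time blocks labels that rarely repeat. A sample that straddles both halves of a block then makes the learner pay to hedge against a half that has already ended.

**Theorem 5.3.** *Let $\ell=\lceil\log_2T\rceil$ and $N\ge1728\ell^2$. Every oblivious sampled fictitious play has*

$$
\mathrm{sr}_T\ge\frac{T}{12\ell\log(24\ell)}.
$$

The corresponding upper bound applies the multi-scale reduction of Dagan et al. (2024) and Peng and Rubinstein (2024) to Fact 3.2.

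**Proposition 5.4.** *For all $N\ge2$ and $T\ge3$, some oblivious distribution of the subsets in (1) satisfies*

$$
\mathbb E\,\mathrm{SR}_T=O\Big(\frac{T\log(N\log T)}{\log T}\Big)
$$

*against every adaptive opponent.*

**Corollary 5.5.** *Let $0<\varepsilon\le1/100$ and $N=\lceil1728\varepsilon^{-2}\rceil$. Let $T_\varepsilon$ be the smallest horizon at which some oblivious sampled fictitious play has $\mathrm{sr}_T\le\varepsilon T$. Then*

$$
\Omega\Big(\frac1{\varepsilon\log(1/\varepsilon)}\Big)\le\log T_\varepsilon\le
O\Big(\frac{\log(1/\varepsilon)}{\varepsilon}\Big).
$$

In the same games, Algorithm 1 needs only $\mathrm{poly}(1/\varepsilon)$ rounds.

## 6 Conclusion

A simple sampling procedure attains internal regret of order $\sqrt T$ when it conditions on the player's own actions. Every oblivious sampling scheme is exponentially slower, even with three actions. Two quantitative gaps remain. Our factor $N^{5/2}$ exceeds the $\sqrt{N\log N}$ available to learners that use payoff values. For three actions, the optimal oblivious regret lies between $T/\log^2T$ and $T\log\log T/\log T$.

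## References

- A. Blum and Y. Mansour. From external to internal regret. *JMLR*, 2007.
- Y. Dagan, C. Daskalakis, M. Fishelson, and N. Golowich. From external to swap regret 2.0: An efficient reduction for large action spaces. *STOC*, 2024.
- M. Fishelson, N. Golowich, M. Mohri, and J. Schneider. High-dimensional calibration from swap regret. Preprint, 2025.
- M. Fishelson and M. Mohri. High-dimensional online calibration from harmonic weights. Preprint, 2026 (cited from memory).
- D. Gilliland and I. Jung. Play against the random past for matching binary bits. *Journal of Statistical Theory and Applications*, 2006.
- S. Hart and A. Mas-Colell. A simple adaptive procedure leading to correlated equilibrium. *Econometrica*, 2000.
- S. Ito. A tight lower bound and efficient reduction for swap regret. *NeurIPS*, 2020.
- A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *JCSS*, 2005.
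- Y. Kaniovski and H. P. Young. Learning dynamics in games with stochastic perturbations. *Games and Economic Behavior*, 1995.
- T. Lambert, M. Epelman, and R. Smith. A fictitious play approach to large-scale optimization. *Operations Research*, 2005.
- Z. Li and A. Tewari. Sampled fictitious play is Hannan consistent. *Games and Economic Behavior*, 2018. arXiv:1610.01687.
- B. Peng. High dimensional online calibration in polynomial time. Preprint, 2025.
- B. Peng and A. Rubinstein. Fast swap regret minimization and applications to approximate correlated equilibria. *STOC*, 2024.
- A. Rényi and R. Sulanke. Über die konvexe Hülle von n zufällig gewählten Punkten. *Z. Wahrscheinlichkeitstheorie*, 1963.
- G. Stoltz and G. Lugosi. Internal regret in on-line portfolio selection. *Machine Learning*, 2005.
- B. H. Zhang, I. Anagnostides, G. Farina, and T. Sandholm. Efficient Φ-regret minimization with low-degree swap deviations in extensive-form games. *NeurIPS*, 2024.

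## Appendix A: Theoretical Analysis

### A.1 Additional Lemmas

Let $\omega$, $e$ and $z$ be as in Section 5.1.

**Lemma A.1.** *For every integer $1\le j\le T$, $\mathbb E\sin(j\omega)\ge1/L$.*

*Proof.* We use the identity

$$
\sin(j\omega)\cot(\omega/2)=1+2\sum_{i=1}^{j-1}\cos(i\omega)+\cos(j\omega).
$$

The right side integrates to $\pi$ over $[0,\pi]$ and is at most $2T$. Its integral over $[1/(2T),\pi]$ is therefore at least $\pi-1\ge2$. The normalizing constant of the density is $-2\log\sin(1/(4T))$. This is at most $2L$, because $\sin x\ge2x/\pi$ on $[0,\pi/2]$. ∎

**Lemma A.2.** *For every $q\in\mathbb R^2$ with $|q|\le1$,*

$$
\mathbb E\frac{q-z}{|q-z|}=\frac{9\pi}{56}\,q.
$$

*Moreover, the density of $z$ is at most $1/8$.*

*Proof.* The shell has volume $28\pi/3$. Its intersection with a line has length at most $2\sqrt3$, which gives the density bound.

Every plane at distance at most 1 from the origin meets the shell in area $3\pi$. Thus, for fixed $e$, the variable $\langle e,z\rangle$ is symmetric with density $9/28$ on $[-1,1]$. It follows that

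$$
\mathbb E_z\operatorname{sgn}\langle e,q-z\rangle=\tfrac9{14}\langle e,q\rangle.
$$

For $x\ne0$, we have $x/|x|=\frac\pi2\mathbb E_e[\operatorname{sgn}\langle e,x\rangle\,e]$. Substitute $x=q-z$ and use $\mathbb E_e[\langle e,q\rangle e]=q/2$. ∎

The next lemma is a version of the classical bound on random convex hulls in polygons (Rényi and Sulanke, 1963).

**Lemma A.3.** *Let $X:\mathbb R^2\to\mathbb R^N$ be affine. Draw $j$ independent uniform points in a square and group them by $\mathrm{BR}(X(\lambda))$. The total number $V_j$ of vertices of the groups' convex hulls satisfies*

$$
\mathbb EV_j\le12(6N+18)(1+\log j).
$$

*Proof.* For large $M$, consider the polytope

$$
\{(\lambda,y):\lambda\text{ is in the square},\ \max_bX(\lambda)(b)\le y\le M\}.
$$

It has at most $N+5$ facets, hence at most $3N+9$ edges by Euler's formula. Up to null sets, the best-response regions are the projections of its lower facets. They can therefore be cut into at most $6N+18$ triangles in total. Each triangle is the union of three parallelograms, each formed by one vertex and the three midpoints.

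A hull vertex of a group is also a hull vertex of the sample points in any of these parallelograms containing it. In the coordinates of that parallelogram, one of the four quadrants at the vertex then contains none of those points. Among $i\le j$ uniform points, the expected number with a specified empty quadrant is the expected number of records in a random permutation. This equals $\sum_{m\le i}1/m\le1+\log j$. Sum over quadrants and parallelograms. ∎

### A.2 Proofs of Main Results

**Proof of Lemma 4.1.** Let $h(u)=\max_bu(b)$ and

$$
X_t(\lambda)=\sum_{s<t}(1+\langle\lambda,\xi_s\rangle)v_s,
$$

where $\lambda$ is independent of everything else. Since $\mathbb E\lambda=0$, Jensen's inequality gives $h(\sum_tv_t)\le\mathbb E_\lambda h(X_{T+1})$.

Put $b_t=\mathrm{BR}(X_t)$ and

$$
\Gamma_t(\sigma)=h(X_t+\sigma v_t)-h(X_t)-\sigma v_t(b_t).
$$

This function is convex and vanishes at zero, so $\Gamma_t(\sigma)\le\frac\sigma2\Gamma_t(2)$ on $[0,2]$. The multiplier $1+\langle\lambda,\xi_t\rangle$ lies in this interval and has mean 1 given $\lambda$, $X_t$ and $v_t$. Telescoping $h(X_t)$ therefore yields

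$$
\mathbb E\Big[h\Big(\sum_tv_t\Big)-\sum_t\langle x_t,v_t\rangle\Big]
\le\sum_t\tfrac12\mathbb E\,\Gamma_t(2).\tag{4}
$$

*Reduction to pairs.* For an ordered pair $(b,b')$, write

$$
\gamma_t=v_t(b')-v_t(b),\qquad Y_t=X_t(b)-X_t(b'),\qquad D_t=\sum_{s<t}\gamma_s\xi_s.
$$

The quantity $\frac12\Gamma_t(2)$ is the maximum of $\gamma_t-Y_t/2$ over pairs with $b=b_t$, and $Y_t\ge0$ for these pairs. It is thus at most the sum of $(\gamma_t-Y_t/2)_+\mathbf 1\{Y_t\ge0\}$ over all ordered pairs. Only an orientation with $\gamma_t>0$ can contribute.

As a function of $\lambda$, $Y_t$ is a constant minus $\langle\lambda,D_t\rangle$. If $D_t\neq0$, its density is at most $1/\|D_t\|_\infty\le\sqrt2/|D_t|$. After averaging over $\lambda$, each unordered pair therefore contributes at most

$$
\eta_t=\min\Big\{|\gamma_t|,\ \frac{\sqrt2\,\gamma_t^2}{|D_t|}\Big\},
$$

where $\eta_t=|\gamma_t|$ if $D_t=0$.

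*Radial drift.* Suppose that $\gamma_t\ne0$, and choose a unit vector orthogonal to $D_t$. At least one of $(1,1)$ and $(1,-1)$ has a component of magnitude at least 1 along it. Call that vector $u$. Reflecting one summand in the orthogonal coordinate and applying the triangle inequality gives

$$
\tfrac12\big(|D_t+\gamma_tu|+|D_t-\gamma_tu|\big)\ge\sqrt{|D_t|^2+\gamma_t^2}.
$$

For the other vector, the corresponding average is at least $|D_t|$. Hence

$$
\mathbb E_{\xi_t}|D_{t+1}|-|D_t|
\ge\frac{\sqrt{|D_t|^2+\gamma_t^2}-|D_t|}2
\ge\frac{\gamma_t^2}{2(2|D_t|+|\gamma_t|)}
\ge\frac{\eta_t}8.
$$

The last step uses $\eta_t(2|D_t|+|\gamma_t|)\le(2\sqrt2+1)\gamma_t^2$. The resulting bound is trivial when $\gamma_t=0$.

Since $D_t$ is a martingale and $|\xi_t|^2=2$,

$$
\sum_t\mathbb E\eta_t\le8\,\mathbb E|D_{T+1}|
\le8\Big(2\,\mathbb E\sum_t\gamma_t^2\Big)^{1/2}
\le16\sqrt2\Big(\mathbb E\sum_t\|v_t\|_\infty^2\Big)^{1/2}.
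$$

Summing over fewer than $N^2/2$ unordered pairs in (4) proves the lemma. ∎

**Proof of Lemma 4.2.** Let $K=\lceil\sqrt t\rceil$ and let $\nu$ be the point mass at $a_{t-1}$. Given the past and $g_t$, the action $a_t$ has law $p=K^{-1}\sum_{k=1}^K\nu Q_t^k$. The conditional mean of $F_t$ is

$$
\langle pQ_t-p,g_t\rangle=\frac1K\langle\nu Q_t^{K+1}-\nu Q_t,g_t\rangle\le\frac2K.\qquad∎
$$

**Proof of Theorem 4.3.** Let $T_a$ be the number of plays of $a$. Apply Lemma 4.1 to $v_t=\mathbf 1\{a_t=a\}g_t$, for which $x_t=Q_t(a,\cdot)$. This gives $\mathbb EA_a\le12N^2\sqrt{\mathbb ET_a}$. By Cauchy–Schwarz, $\sum_a\sqrt{\mathbb ET_a}\le\sqrt{NT}$. Lemma 4.2 gives $\sum_t\mathbb EF_t\le4\sqrt T$. Substitute both bounds in (2). ∎

**Proof of Corollary 4.4.** Theorem 4.3 gives $\sum_j\mathbb E\,\mathrm{SR}_{j^4}/j^4<\infty$. Swap regret is nonnegative, so $\mathrm{SR}_{j^4}/j^4\to0$ almost surely. It changes by at most 2 per round and $(j+1)^4/j^4\to1$, so the whole sequence converges. The values $R_T(a,b)/T$ are exactly the deviation gains in the linear inequalities that define correlated equilibrium. Every limit point of the empirical distribution therefore satisfies those inequalities. ∎

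**Proof of Theorem 4.5.** Call a maximal period during which a nonempty file stays unchanged a *stretch*. Each round starts one stretch, so there are at most $T$.

Condition on the history at the start of a stretch, and draw in advance the independent points $\lambda_1,\lambda_2,\dots$ that its revisions will use. At most $T^2$ are used. Almost surely, $\lambda_j$ misses the cache exactly when it is a hull vertex of its group among the first $j$ points. By exchangeability, this has probability $\mathbb EV_j/j$. By Lemma A.3, the expected number of calls in the stretch is at most

$$
12(6N+18)\sum_{j\le T^2}\frac{1+\log j}j=O(N\log^2T).\qquad∎
$$

**Proof of Corollary 4.6.** (a) Divide the rounds into batches of length $B$. File a batch only when it ends, and give all its rounds one fresh tag.

Apply Lemma 4.1 with $v_j$ equal to the sum of $\mathbf 1\{a_t=a\}g_t$ over batch $j$. Then $\sum_j\|v_j\|_\infty^2\le BT_a$. Lemma 4.2 is unchanged, so

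$$
\mathbb E\,\mathrm{SR}_T\le12N^{5/2}\sqrt{BT}+4\sqrt T.
$$

There are at most $NT/B$ stretches, hence $O(N^2T\log^2T/B)$ calls in expectation. Take $B$ to be a sufficiently large multiple of $N^2\log^2T$.

(b) Now $Q_t(a,\cdot)$ is a deterministic function of the payoff vectors in $H_a$. Fact 3.2 therefore gives $A_a\le r(T_a)$ on every path with $T_a\ge2$. Otherwise $A_a\le2$. Conclude as in Theorem 4.3. ∎

**Proof of Lemma 5.1.** Let $q=\sum_sw_sy_s$, so that $|q|\le1$ and $\sum_sw_sg_s=G_e(q-z)$. If $\varphi\in[-\pi,\pi]$ is the angle from $e$ to $x$, then

$$
\max\{G_e(x)(+),G_e(x)(-)\}=\frac{|x|}3\sin(|\varphi|-\delta).\tag{5}
$$

Thus $\chi(G_e(q-z))=1$ exactly when the angle between $e$ and $u=(q-z)/|q-z|$ is less than $\delta$. Ties between action $0$ and the better of the other two have probability zero. Averaging over $e$ gives $\mathbb E_e[\chi\,e]=(\sin\delta/\pi)u$, and hence

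$$
\begin{aligned}
\mathbb E_e[\chi\,g_t(+)]
&=\frac{\sin\delta}{3\pi}\langle-\sin\delta\;u+\cos\delta\;Ju,\ y_t-z\rangle\\
&\ge\frac{\sin\delta}{3\pi}\big(\cos\delta\,\langle Ju,y_t-q\rangle-3\sin\delta\big).
\end{aligned}
$$

Here we used $\langle Ju,q-z\rangle=0$ and $|y_t-z|\le3$. By Lemma A.2 and $\langle Jq,q\rangle=0$,

$$
\mathbb E_z\langle Ju,y_t-q\rangle
=\frac{9\pi}{56}\langle Jq,y_t\rangle
=\frac{9\pi}{56}\sum_sw_s\sin(\omega(t-s)).
$$

By Lemma A.1, the last sum has expectation at least $1/L$. Since $\sin\delta\le1/40$, we have $\frac{9\pi}{56}\cos\delta\ge\frac12$. Altogether,

$$
\mathbb E[\chi\,g_t(+)]\ge\frac1{48\pi L}\Big(\frac1{2L}-\frac3{16L}\Big)\ge\frac1{500L^2}.\qquad∎
$$

**Proof of Theorem 5.2.** (a) Suppose that the expected number of rounds with $w^t=0$ is at least $T/2$. The constant sequence $(0,1,1)$ then gives $\mathbb ER_T(0,+)\ge T/6$.

Otherwise, use the random sequence (3) and condition on the seed. A round with $w^t=0$ contributes zero to $\mathbb ER_T(0,+)$, because $\mathbb E_eg_t(+)=0$. Every other round contributes at least $1/(500L^2)$ by Lemma 5.1. Some realization of the sequence therefore has $\mathbb ER_T(0,+)\ge T/(1000L^2)$.

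(b) We may assume that $w^t\ne0$ for $t\ge2$, since a zero vector can be replaced by any probability vector together with a constant response. It suffices to consider $\mathrm{ir}_T\le\varepsilon T$ with $0<\varepsilon\le1/2$.

*Constant sequences.* For $u\in[-1,1]^3$ with $u(0)=0$, define

$$
\mu(u)=|\max\{u(+),u(-)\}|,\qquad
d(u)=\frac1T\sum_{t=2}^T\mathbb E\big|\rho_t(u)(0)-\chi(u)\big|.
$$

Run the learner on the constant sequence $u$, so that $\bar g_t=u$ for $t\ge2$. If $\chi(u)=1$, each play of $+$ or $-$ adds at least $\mu(u)$ to $R_T(+,0)+R_T(-,0)$. If $\chi(u)=0$, each play of $0$ adds $\mu(u)$ to the regret toward the better of the other actions. In both cases,

$$
d(u)\le\min\{1,2\varepsilon/\mu(u)\}.\tag{6}
$$

*Comparison with best responses.* Now use (3). Given the seed, $\omega$ and $e$, we have $\bar g_t=G_e(x)$ with $x=\sum_sw^t_sy_s-z$. By Lemma A.2, $x$ has density at most $1/8$ and is supported on $|x|\le3$. This bound does not depend on the seed. By (5) and (6),

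$$
\begin{aligned}
\frac1T\sum_{t=2}^T\mathbb E\big|\rho_t(\bar g_t)(0)-\chi(\bar g_t)\big|
&\le\frac18\,\mathbb E_e\int_{|x|\le3}d(G_e(x))\,dx\\
&\le\frac18\int_0^3\!\int_{-\pi}^{\pi}\min\Big\{r,\frac{6\varepsilon}{|\sin(|\varphi|-\delta)|}\Big\}\,d\varphi\,dr\\
&\le\frac92\int_0^{\pi/2}\min\Big\{1,\frac{\pi\varepsilon}{\varphi}\Big\}\,d\varphi\\
&\le15\,\varepsilon\log(2/\varepsilon).
\end{aligned}
$$

The third inequality uses $r\le3$, the $\pi$-periodicity of $|\sin|$, and $\sin\varphi\ge2\varphi/\pi$.

Round 1 contributes zero to $\mathbb ER_T(0,+)$, and $|g_t(+)|\le1$. Lemma 5.1 now gives

$$
\varepsilon T\ge\mathbb ER_T(0,+)\ge\frac{T-1}{500L^2}-15T\varepsilon\log(2/\varepsilon).
$$

Thus $16\varepsilon\log(2/\varepsilon)\ge1/(1000L^2)$, which implies $\varepsilon\ge c/(L^2\log L)$. ∎

**Proof of Theorem 5.3.** Put $\varepsilon=\mathrm{sr}_T/T$. Call a weight vector *spread* if it is nonzero and all its entries are below $2/3$. Throughout this proof, $t$ is a uniformly random round.

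*Case 1: $w^t$ is spread with probability less than $1/2$.* Let action 1 pay independent signs with mean $1/2$, and let all other actions pay zero. If some entry of $w^t$ is at least $2/3$, then $\bar g_t(1)<0$ with probability at least $1/4$. If $w^t=0$, then $a_t\ne1$ with probability at least $1/2$. Hence $\Pr(a_t\ne1)\ge1/8$. Replacing every action by action 1 gives $\varepsilon\ge1/16$, which suffices.

*Case 2: $w^t$ is spread with probability at least $1/2$.* For $k\in\{1,\dots,\ell\}$, divide $\{1,\dots,2^\ell\}$ into consecutive blocks of length $2^k$. If some block has $w$-mass at least $2/3$, let $m_k(w)$ be the mass of its lighter half. Otherwise, put $m_k(w)=0$.

For spread $w$, start at the whole interval and pass to a heavier half until the mass drops below $2/3$. This happens at a singleton at the latest. The discarded halves have total mass above $1/3$, so $\sum_km_k(w)>1/3$. With $k$ uniform and $m=m_k(w^t)$, we obtain

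$$
\mathbb Em\ge\frac1{6\ell}.\tag{7}
$$

Let $n=576\ell^2$ and fix $\theta\in(0,1]$. Give each block of length $2^k$ an independent uniform label in $\{1,\dots,n\}$. For each label $i$, define three actions:

- $(i,1)$ pays 1 in the first half of every block labelled $i$, and 0 elsewhere;
- $(i,2)$ pays 1 in the second half of every such block, and 0 elsewhere;
- $(i,*)$ pays $g_t(i,1)+g_t(i,2)-\theta$.

Any remaining actions pay $-1$. Consider replacing $(i,*)$ by $(i,2)$ for every $i$. A round in which $(i,*)$ is played then gains $\theta-g_t(i,1)$.

Suppose that $m>\theta$, and let $i$ be the label of the heavy block. Both $\bar g_t(i,1)$ and $\bar g_t(i,2)$ exceed $\theta$, and their sum is at least $2/3$. Therefore

$$
\bar g_t(i,*)>\max\{\bar g_t(i,1),\bar g_t(i,2)\}\ge1/3.
$$

All other actions have average at most $1/3$, so $(i,*)$ is played.

Next we bound the probability that some $(i,*)$ is played while $g_t(i,1)=1$. In this event, $t$ lies in the first half of its block and $i$ is that block's label. If $w^t\neq0$, playing $(i,*)$ requires $\bar g_t(i,*)\ge\bar g_t(i,1)$, that is, $\bar g_t(i,2)\ge\theta$. Only earlier blocks with the same label contribute to $\bar g_t(i,2)$, so its mean over the labels is at most $1/n$. By Markov's inequality, the probability is at most $1/(n\theta)$. If $w^t=0$, it is at most $1/N\le1/(n\theta)$.

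We have shown that, for every $\theta\in(0,1]$,

$$
\varepsilon\ge\theta\Pr(m>\theta)-\frac1{n\theta}.
$$

The law of $m$ does not depend on $\theta$, because the weights are oblivious. Integrating from $\theta_0=1/(24\ell)$ gives

$$
\mathbb Em\le\theta_0+\int_{\theta_0}^1\Big(\frac\varepsilon\theta+\frac1{n\theta^2}\Big)d\theta
\le\frac1{12\ell}+\varepsilon\log(24\ell).
$$

Comparison with (7) proves the theorem. ∎

**Proof of Proposition 5.4.** Let $K=\lceil N\log T\rceil^5$ and $d=\lfloor\log T/(2\log K)\rfloor$. If $d=0$, the claim follows from $\mathrm{SR}_T\le2T$.

Otherwise, consider the nested partitions into consecutive blocks of lengths $1,K,\dots,K^d$. In round $t$, choose $j\in\{1,\dots,d\}$ uniformly. Within the current block of length $K^j$, include each completed sub-block of length $K^{j-1}$ in $S_t$ independently with probability $1/2$. Break ties uniformly, and use fresh randomness in every round. Let $x_t^j$ be the resulting law of the action given $j$. It is constant on each sub-block.

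Discard the last incomplete block of length $K^d$, at a cost of at most $2\sqrt T$. On the remaining rounds, let $W_j$ be the sum, over blocks of length $K^j$, of the best total payoff of a single action in the block. For every map $\phi$ from actions to actions,

$$
\sum_t\sum_ax_t^j(a)g_t(\phi(a))\le W_{j-1},\qquad
\sum_t\langle x_t^j,g_t\rangle\ge W_j-T\frac{r(K)}K.
$$

The first inequality holds because $x_t^j$ is constant on sub-blocks. The second is Fact 3.2 applied to the sub-block averages. Both hold on every path. Averaging their difference over $j$ gives at most

$$
\frac{W_0-W_d}d+T\frac{r(K)}K\le\frac{2T}d+O\Big(\frac T{\log^2T}\Big),
$$

where we used $r(K)/K=O(N^2K^{-2/5})$.

For each $\phi$, the realized gain differs from this mixed-strategy gain by a martingale with bounded increments. Azuma's inequality and a union bound over the $N^N$ maps add $O(\sqrt{TN\log N})$ to the expected maximum. Since $d\ge1$ implies $N\le T^{1/10}$, this term is $O(T/\log T)$. Finally, $1/d=O(\log(N\log T)/\log T)$. ∎

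**Proof of Corollary 5.5.** Let $\ell=\lceil\log_2T_\varepsilon\rceil$. If $\ell>1/\varepsilon$, the lower bound holds. Otherwise $N\ge1728\ell^2$, and Theorem 5.3 gives $\ell\ge1/(12\varepsilon\log(24/\varepsilon))$. For the upper bound, apply Proposition 5.4 with $\log T$ a sufficiently large multiple of $\varepsilon^{-1}\log(1/\varepsilon)$. ∎
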